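# CONVERGENCE OF THE SAEM ALGORITHM IN SINGULAR MODELS

Claude

*Autonomous unpublished manuscript*

**SUMMARY**

The Stochastic Approximation EM (SAEM) algorithm maximizes an incomplete data likelihood by simulating the missing data. The classical proof that its iterates converge to a local maximum needs isolated and nondegenerate stationary points, which rules out overfitted and non-identifiable models. It is shown here that, in analytic curved exponential families, SAEM satisfies a fluctuation–dissipation relation: its mean field is, to first order, the gradient of a free energy multiplied by minus the covariance of its own noise. Two consequences are drawn, with no nondegeneracy condition. For step sizes of order $k^{-\alpha}$, every stable trajectory converges to a single point as soon as $\alpha>1/2$. This bound is sharp, whereas the general theory of stochastic approximation requires $\alpha>2/3$. For $\alpha<1/2$, a spectral criterion is obtained for the avoidance of a degenerate set of stationary points. It implies that all limit points are true local maxima when the steps decrease slowly enough.

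**Keywords:** Incomplete data; SAEM algorithm; Singular models; Fluctuation–dissipation relation; Degenerate saddle points; Resolution of singularities.

**AMS classification:** Primary 62L20; Secondary 62F10, 60J60, 32S45.

## 1. Introduction

The SAEM algorithm was introduced by Delyon, Lavielle and Moulines (1999), hereafter DLM. They prove that its stable trajectories approach the set of stationary points of the likelihood. To obtain a limit, and to show that it is a local maximum, they add three conditions (LOC1–3), the first being that stationary points are isolated. Their argument rests on linearization, so it does not exclude saddle points at which the Hessian is negative semidefinite. Incomplete data models are, however, often singular. A mixture with a redundant component has continua of stationary points, and so has a factor model with rotatable loadings.

For analytic functions, pointwise convergence of stochastic algorithms has been derived from the inequality of Łojasiewicz (1965). With steps $k^{-\alpha}$, Tadić (2015) covers $\alpha>3/4$ and Dereich and Kassing (2024) cover $\alpha>2/3$. The obstacle at $2/3$ is real for general procedures with a Lyapunov function: in continuous time, Dereich and Kassing (2022) give a divergent example at the corresponding noise level. These results miss the step size $k^{-2/3}$ that DLM suggest for averaging.

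Avoidance theorems mostly concern linearly unstable points (Pemantle (1990), Brandière and Duflo (1996), Qiu et al. (2026)). In dimension one, Karatapanis (2018) shows that for $\alpha>1/2$ a sufficiently flat inflection point is a limit with positive probability.

We show that SAEM has more structure than a Lyapunov function. Its drift and its noise are matched as in a reversible diffusion, even when the missing data are discrete. This yields convergence of the iterates for all $1/2<\alpha\le1$ (Theorem 3) and a criterion for the avoidance of degenerate traps (Theorems 2 and 4).

Several tools are borrowed. The potential is a reduced form of the free energy of Csiszár and Tusnády (1984) and Neal and Hinton (1998). Spectral and entropy methods for annealing are due to Holley, Kusuoka and Stroock (1989) and Miclo (1992). Bounding displacement by entropy production goes back to Nash (1958), conditioning on a bad event to Marton (1986), and level set estimates to De Giorgi and Stampacchia (see Stampacchia (1965)). Resolution of singularities is used in statistics by Watanabe (2009), and Langevin diffusions in singular potentials are studied by Larsson (2026) and Wang and Zhu (2026).

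## 2. The SAEM algorithm for analytic exponential families

Let $\mu$ be a $\sigma$-finite measure and $\tilde S$ a statistic with values in $\mathbb R^m$. The complete likelihood, the incomplete log-likelihood and the posterior density are
$$f(z;\theta)=e^{L(\tilde S(z);\theta)},\qquad l(\theta)=\log\int f(z;\theta)\mu(dz),\qquad p(z;\theta)=f(z;\theta)e^{-l(\theta)},\tag{1}$$
where $L(s;\theta)=-\psi(\theta)+\langle s,\phi(\theta)\rangle$. Put $K(\eta)=\log\int e^{\langle\eta,\tilde S\rangle}d\mu$, and let $\mathcal D$ be the interior of $\{K<\infty\}$. We assume:

- **(M1)** $\Theta\subset\mathbb R^p$ is open, $\phi$ and $\psi$ are real analytic on $\Theta$, and $\phi(\Theta)\subset\mathcal D$.
- **(M2)** There is a real analytic map $\hat\theta$ from an open set $\mathcal S\subset\mathbb R^m$ to $\Theta$ such that $\hat\theta(s)$ maximizes $L(s;\cdot)$.

At iteration $k$ the algorithm sets $\theta_k=\hat\theta(S_k)$, draws $Z_{k+1}$ from $p(\cdot;\theta_k)$ given the past, and computes
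$$S_{k+1}=S_k+\gamma_k\big(\tilde S(Z_{k+1})-S_k\big).\tag{2}$$
Its mean field is $h(s)=\bar s(\hat\theta(s))-s$, where $\bar s(\theta)=\nabla K(\phi(\theta))$. For $0<\alpha\le 1$ we consider the following condition.

- **(SA1($\alpha$))** The steps $\gamma_k\in(0,1]$ are nonincreasing, $k^\alpha\gamma_k\to\gamma_\star\in(0,\infty)$, and $\gamma_{k+1}/\gamma_k=1+O(k^{-1})$.

We take $S_0$ in the affine hull of the support of $\tilde S$, as happens when $S_0$ is a value of $\bar s$ or an imputed statistic. The recursion remains in this hull, so after a change of coordinates we may suppose that it is $\mathbb R^m$. Then $\nabla^2K$ is positive definite on $\mathcal D$.

Let $\mathcal A$ be the event that $\{S_k\}$ stays in a compact subset of $\mathcal S$. Condition (A) of DLM is $P(\mathcal A)=1$. Our results hold on $\mathcal A$, whatever its probability.

## 3. General results on procedures with a fluctuation–dissipation relation

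Consider a recursion in $\mathbb R^m$,
$$S_{k+1}=S_k+\gamma_k\xi_{k+1},\tag{3}$$
and put $\mathcal F_k=\sigma(S_0,\dots,S_k)$ and $t_n=\sum_{k<n}\gamma_k$. Let $W$ be real analytic on an open set $\mathcal X$. Let $A$ be a smooth field of symmetric positive definite matrices on $\mathcal X$, and set $h=-A\nabla W$.

- **(SA2)** For every compact subset of $\mathcal X$ and every $q\geq 1$ there is $C$ such that, whenever $S_k$ lies in that subset,
$$E[\xi_{k+1}|\mathcal F_k]=h(S_k),\quad \|\mathrm{Cov}(\xi_{k+1}|\mathcal F_k)-A(S_k)\|\le C|\nabla W(S_k)|,\quad E[|\xi_{k+1}|^q|\mathcal F_k]\le C.\tag{4}$$

The essential point is that the same matrix $A$ governs the mean and the covariance.

Let $\mathcal L=\{\nabla W=0\}$. A *critical set* is a compact set $\mathcal C\subset\mathcal L$ on which $W$ is constant. Let $\Phi$ be the time-one map of $\dot s=h(s)$, which is defined near $\mathcal C$ and fixes its points. Put $w_k=W(\Phi(S_k))-W(\mathcal C)$.

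**Proposition 1.** *Assume (SA1($\alpha$)) and (SA2), and let $\mathcal C$ be a critical set. For every small enough $\varepsilon>0$ there is $c>0$ such that, w.p. 1 on $\{d(S_k,\mathcal C)\to0\}$,*
$$c\,\frac{|S_{n'}-S_n|^2}{1+t_{n'}-t_n}+c\sum_{k=n}^{n'-1}\gamma_k|w_k|^{2-2\varepsilon}\le w_n-w_{n'}+\gamma_n^{1-3\varepsilon}\tag{5}$$
*for all large $n$ and all $n\le n'\le n+\min(n,\gamma_n^{-2})$.*

A second order expansion of $W$ would give an error of order $\sum\gamma_k^2\asymp(t_{n'}-t_n)\gamma_n$, which is the origin of the exponent $2/3$. The error in (5) does not grow with the length of the interval.

**Theorem 1.** *Assume (SA2) and (SA1($\alpha$)) with $1/2<\alpha\le1$, and let $\mathcal C$ be a critical set. Then $S_k$ converges w.p. 1 on $\{d(S_k,\mathcal C)\to0\}$.*

For an open neighborhood $\mathcal O$ of $\mathcal C$, relatively compact in $\mathcal X$, define
$$\lambda(\gamma)=\inf\frac{\int|\nabla F|^2e^{-2W/\gamma}dx}{\int F^2e^{-2W/\gamma}dx},\tag{6}$$
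where the infimum is over nonzero Lipschitz $F$ with compact support in $\mathcal O$. The quantity $\gamma^2\lambda(\gamma)$ plays the part of an escape rate per iteration.

**Theorem 2.** *Assume (SA2) and (SA1($\alpha$)) with $\alpha<1/2$, and let $\mathcal C$ be a critical set. Suppose that, for some $\mathcal O$ and some $\delta>0$,*
$$n\gamma_n^2\lambda(\gamma_n)\ge n^\delta\quad\text{for infinitely many } n.\tag{7}$$
*Then $P(d(S_k,\mathcal C)\to0)=0$.*

The next result makes (7) easy to check.

**Proposition 2.** *Let $\mathcal C$ be a critical set contained in a connected component of $\{W\le W(\mathcal C)\}$ on which $W$ is not constant. Suppose that $\dim\ker\nabla^2W\le d$ on $\mathcal C$, with $d\ge1$. Then $\lambda(\gamma)\ge c\gamma^{(d-1)/2}$ for $\mathcal O$ and $\gamma$ small enough.*

The proofs are given in the appendices.

## 4. Convergence of the SAEM iterates

Put $\hat L(s)=L(s;\hat\theta(s))$ and $\eta(s)=\phi(\hat\theta(s))$. Since $\partial_\theta L(s;\hat\theta(s))=0$, we have $\nabla\hat L=\eta$. Since $\hat L$ is a supremum of affine functions, $\nabla^2\hat L\ge0$.

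The map $\nabla K$ is an analytic diffeomorphism of $\mathcal D$ onto an open set. Its inverse is the gradient of the Legendre transform $K^*$. Define
$$\mathcal X=\mathcal S\cap\nabla K(\mathcal D),\qquad W=K^*-\hat L.\tag{8}$$

**Lemma 1.** *Assume (M1–2).*

- **(i)** *The recursion (2) satisfies (SA2) with the potential (8), and $\mathcal L=\{s\in\mathcal S:h(s)=0\}$.*
- **(ii)** *Let $s^\star\in\mathcal L$ and $\theta^\star=\hat\theta(s^\star)$. Then $\partial_\theta l(\theta^\star)=0$, $l(\theta^\star)=-W(s^\star)$, and $\dim\ker\nabla^2W(s^\star)\le\dim\ker\partial^2_\theta l(\theta^\star)$.*
- **(iii)** *If $s^\star$ is a local minimizer of $W$, then $\theta^\star$ is a local maximizer of $l$.*

**Proof of Lemma 1:** (i) On $\mathcal X$ we have $\nabla K^*=\eta+\nabla W$. Hence
$$h=\nabla K(\eta)-\nabla K(\eta+\nabla W)=-A\nabla W,\qquad A=\int_0^1\nabla^2K(\eta+t\nabla W)\,dt.\tag{9}$$
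The segment lies in the convex set $\mathcal D$, so $A$ is smooth and positive definite. The covariance of $\tilde S(Z)$ under $p(\cdot;\hat\theta(s))$ is $\nabla^2K(\eta(s))=A(s)+O(|\nabla W(s)|)$. All moments are locally bounded because $\eta(s)\in\mathcal D$. Finally, a zero of $h$ satisfies $s=\nabla K(\eta(s))$, so it belongs to $\mathcal X$.

(ii) and (iii) We have $\bar s(\theta^\star)=s^\star$. For $\theta$ near $\theta^\star$,
$$l(\theta)=L(\bar s(\theta);\theta)-K^*(\bar s(\theta))\le-W(\bar s(\theta)),\tag{10}$$
with equality at $\theta^\star$. This gives (iii) and the value of $l(\theta^\star)$. Stationarity follows from $\partial_\theta l(\theta)=(\partial_\theta L)(\bar s(\theta);\theta)$.

Differentiating this identity and $\partial_\theta L(s;\hat\theta(s))=0$ gives $\partial^2_\theta l=\partial_\theta^2L\,(I-\partial_s\hat\theta\,\partial_\theta\bar s)$ at $(s^\star,\theta^\star)$. If $\nabla^2W(s^\star)v=0$, then $v=\partial_\theta\bar s\,\partial_s\hat\theta\,v$ by (9). Thus $v\mapsto\partial_s\hat\theta\,v$ embeds the first kernel in the second. ■

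**Lemma 2.** *Assume (M1–2) and (SA1($\alpha$)). There is a countable family of critical sets such that, w.p. 1 on $\mathcal A$, the limit set of $\{S_k\}$ is connected and contained in one of them.*

**Proof of Lemma 2:** The noise has locally bounded moments, and $\sum\gamma_k^{1+q/2}<\infty$ for large $q$. Localize to compact subsets of $\mathcal S$ and apply Benaïm (1999, Propositions 4.1, 4.2, 5.3 and Theorem 5.7). The limit set is then compact, connected and invariant under the flow of $h$, and the restricted flow has no proper attractor.

Let $V=-l\circ\hat\theta=-K(\eta)+\langle s,\eta\rangle-\hat L$. Then $\nabla V=-\nabla^2\hat L\,h$, so $\langle\nabla V,h\rangle<0$ wherever $\nabla V\ne0$. If $V$ were not constant on the limit set, Sard's theorem would give a regular value strictly between its extremes there. The corresponding sublevel set would contain a proper attractor. Hence $V$ is constant on the limit set.

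Along an orbit in the limit set we therefore have $\dot\eta=\nabla^2\hat L\,h=0$, so $\dot s=\text{const}-s$. The orbit is bounded for negative times, so it is an equilibrium. Thus the limit set lies in $\mathcal L$, where $W=V$.

By the Łojasiewicz inequality, $W$ is locally constant on $\mathcal L$, so $W(\mathcal L)$ is countable. It remains to exhaust each set $\mathcal L\cap\{W=w\}$ by compact sets. ■

**Theorem 3.** *Assume (M1–2) and (SA1($\alpha$)) with $1/2<\alpha\le1$. Then, w.p. 1 on $\mathcal A$, $S_k$ converges to a point of $\mathcal L$ and $\theta_k$ converges to a stationary point of $l$. There is a model with $p=2$ in which this conclusion fails for every $\alpha\le1/2$.*

**Proof of Theorem 3:** The first assertion follows from Lemmas 1 and 2 and Theorem 1.

For the second, let $W(s)=(|s|^2+4e^{-|s|^2/2})/16$ on $\mathbb R^2$, so that $\|\nabla^2W\|<1/2$. Take $\mu=\mathcal N(0,I)$, $\tilde S(z)=z$ and $\phi(\theta)=\theta$, and let $\psi$ be the Legendre transform of $|s|^2/2-W(s)$. Then (M1–2) hold, $\hat\theta(s)=s-\nabla W(s)$ is a diffeomorphism, and
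$$S_{k+1}=S_k-\gamma_k\nabla W(S_k)+\gamma_kN_{k+1}$$
with independent standard Gaussian vectors $N_k$. Since $\nabla W(s)-s/8$ is bounded, $S_k$ stays at bounded distance from a Gaussian autoregression of variance $O(\gamma_k)$. Hence $P(\mathcal A)=1$.

The minimizers of $W$ form a circle. It is an attractor that the Gaussian noise can reach at arbitrarily late times, so $S_k$ approaches it with positive probability (Benaïm (1999), Theorem 7.3).

Let $\vartheta_k$ be the angle from $S_k$ to $S_{k+1}$. By symmetry, given the radii and the $|\vartheta_k|$, the signs of the $\vartheta_k$ are independent and fair. Thus, w.p. 1, $\sum\vartheta_k$ converges only if $\sum\vartheta_k^2<\infty$. But the variables $\gamma_k^{-1}|S_{k+1}|\sin\vartheta_k$ are independent standard Gaussians, and $\sum\gamma_k^2=\infty$. So $S_k$ cannot converge to a point of the circle. ■

## 5. Local maxima without nondegeneracy conditions

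**Theorem 4.** *Assume (M1–2). Let $d\ge1$ bound $\dim\ker\partial_\theta^2l$ at the stationary points of $l$; one may always take $d=p$. Assume (SA1($\alpha$)) with $\alpha(d+3)<2$. Then, w.p. 1 on $\mathcal A$, $l(\theta_k)$ converges and every limit point of $\{\theta_k\}$ is a local maximizer of $l$.*

**Proof of Theorem 4:** Convergence of $l(\theta_k)$ follows from Lemmas 1 and 2.

The components of a set $\{W\le w\}$ are relatively open (see Appendix A), so there are countably many. Suppose that a limit point of $\{S_k\}$, at level $w$, is not a local minimizer of $W$. Then $W$ is not constant on its component of $\{W\le w\}$, and this component contains the whole limit set. By Lemmas 1 and 2, $S_k$ therefore approaches one of countably many critical sets to which Proposition 2 applies.

For each of these sets, $n\gamma_n^2\lambda(\gamma_n)\ge cn^{1-\alpha(d+3)/2}$. By Theorem 2 the event has probability zero. We conclude with Lemma 1 (iii). ■

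The condition on the steps involves only the rank deficiency of the observed information. It does not depend on the order of flatness of the saddle points or on the dimension of the sufficient statistic.

## 6. Extensions and discussion

**6.1. Comparison with stochastic gradient.** DLM observe that averaged SAEM and the averaged gradient algorithm of Younes (1989) have the same asymptotic covariance. Lemma 1 distinguishes the two methods. The gradient algorithm has mean field $\partial_\theta l$, and its noise covariance is the missing information. At a nondegenerate maximum, (SA2) would force the observed and missing information matrices to commute, which is false in general. On the other hand, Section 3 does apply to gradient descent perturbed by centered i.i.d. noise with identity covariance and finite moments.

**6.2. Scope.** A fixed number $M$ of imputations per iteration is covered by replacing $(W,A)$ with $(MW,A/M)$. Markov chain imputation is not covered. Nor are borderline square summable steps such as $k^{-1/2}/\log k$. No converse to Theorem 2 is claimed.

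## Appendix A. Inequalities for analytic potentials

From now on $W=0$ on $\mathcal C$. Constants $c,C>0$ do not depend on $\gamma$ or $n$. We write
$$\pi=e^{-2W/\gamma},\qquad d\pi=\pi\,dx,\qquad B^2=1+|\nabla W|^2/\gamma.$$
Integration by parts gives
$$\int|\nabla F|^2d\pi=\int|\nabla(Fe^{-W/\gamma})|^2dx+\int F^2\big(\gamma^{-2}|\nabla W|^2-\gamma^{-1}\Delta W\big)d\pi.$$
Therefore
$$\int B^2F^2d\pi\le C\int F^2d\pi+\gamma\int|\nabla F|^2d\pi.\tag{11}$$

We use the theorem of Hironaka (1964) in the following form (see Watanabe (2009), Theorem 2.3). If $W(x)=0$, there are finitely many analytic *charts* $\sigma$, defined near $[-2,2]^m$ and one-to-one off the coordinate hyperplanes, such that the sets $\sigma([-1,1]^m)$ cover a neighborhood of $x$ and
$$\sigma(0)=x,\qquad W(\sigma(y))=c_\sigma y^{\mathbf a},\qquad|\det\nabla\sigma(y)|\asymp|y^{\mathbf b}|.\tag{12}$$
Here $\mathbf a\ne0$ and $\mathbf b$ are multi-indices, and $c_\sigma=0$ if $W$ vanishes near $x$.

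Along a radial path, $W(\sigma(ty))=t^{|\mathbf a|}W(\sigma(y))$. It follows that the components of $\{W\le0\}$ are relatively open and connected by rectifiable paths.

Fix finitely many charts centered at points of $\mathcal C$, and take $\mathcal O$ small enough to be covered by the sets $\sigma([-1,1]^m)$. Shrinking $\mathcal O$ only increases $\lambda(\gamma)$. A *test function* is a Lipschitz function with compact support in $\mathcal O$.

**Lemma 3.** **(i)** *There is $\varepsilon_0\in(0,1/4)$ such that, for $0\le\varepsilon\le\varepsilon_0$ and every test function $F$,*
$$\int|W|^{2-2\varepsilon}F^2d\pi\le C\gamma^2\int|\nabla F|^2d\pi+C\gamma^{2-2\varepsilon}\int F^2d\pi.\tag{13}$$
**(ii)** *For each $\Lambda$ there is $N(\Lambda)$, independent of $\gamma$, with the following property. A family of nonzero test functions with pairwise zero products, each satisfying $\int|\nabla F|^2d\pi\le\Lambda\int F^2d\pi$, has at most $N(\Lambda)$ members.*

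**Proof of Lemma 3:** (i) Work in a chart, with the measure $|y^{\mathbf b}|e^{-2W/\gamma}dy$. Replace $F$ by $F\circ\sigma$ times a fixed cutoff equal to one on $[-1,1]^m$.

Let $\rho=(\sum_{\mathbf a_i>0}y_i^{-2})^{-1/2}$. Define a vector field by $X_i=\rho^2/y_i$ if $\mathbf a_i>0$, and $X_i=0$ otherwise. Then:

- $|X_i|\le|y_i|$ and $|X|=\rho\le C|W|^{1/|\mathbf a|}$, charts with $c_\sigma=0$ being trivial;
- $X\cdot\nabla W=\vartheta W$ with $1\le\vartheta\le|\mathbf a|$;
- $|y^{\mathbf b}|^{-1}\mathrm{div}(|y^{\mathbf b}|X)$ is bounded.

Put $g=\gamma^{-1}W(W^2+\gamma^2)^{-\varepsilon}$ and $U=gW/\gamma\geq 0$. Then $|X\cdot\nabla g|\le C|g|\le C\gamma^{-\varepsilon}\sqrt U$. Moreover $\rho|g|\le C\sqrt U$ if $\varepsilon\le1/|\mathbf a|$.

The divergence of $F^2g\,e^{-2W/\gamma}|y^{\mathbf b}|X$ integrates to zero on each orthant. Hence
$$\int UF^2\le C\int\sqrt U\,|F|\,\big(\gamma^{-\varepsilon}|F|+|\nabla F|\big).$$
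Apply the Cauchy–Schwarz inequality, and note that $\gamma^2U\ge|W|^{2-2\varepsilon}/2$ when $|W|\ge\gamma$. The charts are Lipschitz, so changing variables and summing over them gives (13).

(ii) Every linear combination $F$ of the family satisfies the same bound with $\Lambda$. By (13) with $\varepsilon=0$, half of $\int F^2d\pi$ comes from $\{|W|\le M\gamma\}$, for some $M=M(\Lambda)$.

Cut each chart domain $[-1,1]^m$ into grid cubes of side $r$, with $1/r$ an integer. Call *cell* the intersection of such a cube with $\{|W\circ\sigma|\le M\gamma\}$. We claim that, for the probability proportional to $|y^{\mathbf b}|dy$ on any cell of positive measure,
$$\mathrm{Var}(G)\le Cr^2E|\nabla G|^2,\tag{14}$$
where $C$ depends only on $m$.

Granting this, suppose that the family has more members than there are cubes. Then some nonzero combination $F$ has mean zero on every cell, so $\int F^2d\pi\le Ce^{4M}r^2\Lambda\int F^2d\pi$. This is impossible for $r=r(\Lambda)$ small.

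To prove (14), put $x_i=-\log|y_i|$. In these coordinates the probability has a log-concave density $p$. Take independent points $x,x'$ with this density, and let $x(s)=(1-s)x+sx'$. Each $|y_i(s)|$ is monotone and convex, with oscillation at most $r$. Hence $|\dot y_i(s)|\le r/\min(s,1-s)$ and
$$|G(x)-G(x')|^2\le mr\sum_i\int_0^1|\nabla_yG(x(s))|^2\,|\dot y_i(s)|\,ds.$$
It suffices to bound the expectation of each integral by $CrE|\nabla_yG|^2$. Write $z=x(s)$.

For $1/4\le s\le3/4$, we have $|\dot y_i|\le4r$ and $p(x)p(x')\le p(z)(p(x)+p(x'))$. Thus $z$ has density at most $2\cdot4^mp$, which gives the bound on this range.

For $s\le1/4$, change variables to $z$ and $z'=x(1-s)$. The Jacobian is at least $2^{-m}$, and $p(x)p(x')\le p(z)p(z')$. With $v=|z_i'-z_i|e^{-z_i}$ we have $v\le|\dot y_i|\le2v$, so only values $s\le r/v$ occur. For fixed $(z,z')$, the integral of $|\dot y_i|$ over these values is at most $2r$. The range $s\ge3/4$ is symmetric. ■

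**Proof of Proposition 2:** Let $\mathcal N=\{x\in\mathcal O:|W|\le M\gamma,\ |\nabla W|^2\le M\gamma\}$. For $M$ large, (11) and (13) give
$$\int F^2d\pi\le C\int_{\mathcal N}F^2dx+C\int|\nabla F|^2d\pi.$$
Near each point of $\mathcal C$, at least $m-d$ components of $\nabla W$ form part of a coordinate system. For $\mathcal O$ small, $\mathcal N$ therefore meets $O(\gamma^{-d/2})$ cubes of the grid of side $\sqrt\gamma$. It suffices to prove, for each of these cubes, that
$$\int_{\rm cube}F^2dx\le C\gamma^{1/2}\int|\nabla F|^2d\pi.\tag{15}$$

Join the chart centers, within $\{W\le0\}$, to a fixed point $z$ with $W(z)<0$. Shrink $\mathcal O$ so that $W>W(z)/2$ on it. Using radial paths, every point of $\mathcal N$ is joined to $z$ by a path of bounded length in $\{W\le M\gamma\}$.

Move this path by $x\mapsto x'=x-\kappa\nabla W(x)$, with $\kappa$ small and fixed. Within distance $O(\sqrt\gamma)$ of $x'$,
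$$W\le M\gamma-\tfrac\kappa2|\nabla W(x)|^2+C\sqrt\gamma\,|\nabla W(x)|+C\gamma\le C'\gamma,$$
so $\pi\ge c$ there. The starting point moves by $O(\sqrt\gamma)$.

We obtain a chain of $O(\gamma^{-1/2})$ distinct touching cubes, with $\pi\ge c$ on their triples, leading from the given cube to one where $F=0$. Poincaré's inequality on the triples bounds the differences between successive means of $F$. Summing them with the Cauchy–Schwarz inequality gives (15). ■

## Appendix B. The energy inequality and convergence

Place a neighborhood of $\overline{\mathcal O}$ in a large flat torus $\mathbb T$, and extend $W$ and $A$ smoothly, keeping $A$ positive definite. Inequality (11) holds on $\mathbb T$.

Choose a smooth test function $0\le\zeta\le1$ equal to one on an open neighborhood $\mathcal O_1$ of $\mathcal C$. Choose a compact neighborhood $\mathcal O_0$ of $\mathcal C$ whose orbits stay in $\mathcal O_1$ up to time one.

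The law of $S_k$ may be discrete. We smooth it with the time-one kernel $Q=Q^\gamma$ of the diffusion $X_t$ generated by
$$\mathcal G_\gamma v=h\cdot\nabla v+\tfrac\gamma2\,\mathrm{div}(A\nabla v).$$
This diffusion is reversible for $\pi$, and $Q$ commutes with $\mathcal G_\gamma$. Write $N_q(v)=(Q|v|^q)^{1/q}$.

**Lemma 4.** *If $X_0=x$, then $X_1=\Phi(x)+\sqrt\gamma\,Y$, where $Y$ has bounded moments and a bounded smooth density, uniformly in $x$ and $\gamma\le1$. For smooth $v$,*
$$|\nabla^jQv|\le C_{j,q}\,\gamma^{-j/2}\min\{N_q(v),\sqrt\gamma\,N_q(\nabla v)\}\qquad(j\ge1,\ q>1),\tag{16}$$
$$Qv^2-(Qv)^2\le C\gamma\,Q|\nabla v|^2,\tag{17}$$
$$\gamma|\partial_\gamma Q^\gamma v|\le C\gamma^{j/2}\|v\|_{C^j}\qquad(j=0,1,2).\tag{18}$$

**Proof of Lemma 4:** Put $r=\sqrt\gamma$. The drift $h+\frac12r^2\mathrm{div}A$ and the diffusion coefficient $rA^{1/2}$ are smooth on $\mathbb T\times[0,1]$. The derivatives of $X_1$ in $(x,r)$, and hence $Y$, are therefore bounded in all Malliavin–Sobolev norms. The Malliavin matrix of $Y$ is $\int_0^1J_{s,1}A(X_s)J_{s,1}^t\,ds$, where $J$ is the Jacobian of the flow, so its inverse has bounded moments.

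The integration by parts formula (Nualart (2006), Propositions 2.1.4 and 2.1.5) gives the assertion on the density. It also gives
$$E[G\,\partial v(X_1)]=r^{-i}E[G'v(X_1)]$$
for every derivative $\partial$ of order $i$ and every $G$ bounded in those norms, where $G'$ has bounded moments.

Now $\nabla^jQv$ is a sum of such terms with $1\le i\le j$. Removing all derivatives from $v$, or all but one, and using Hölder's inequality gives (16).

Inequality (17) follows from the Clark–Ocone formula and the conditional Cauchy–Schwarz inequality, since $D_sX_1$ has conditional second moment $O(\gamma)$ given the path up to time $s$.

Finally, $\gamma\partial_\gamma Qv=\frac r2E[\partial_rX_1\cdot\nabla v(X_1)]$, which gives (18) for $j=0,1$. For $j=2$, note that $\partial_rQv$ vanishes at $r=0$ and that $|\partial_r^2Qv|\le C\|v\|_{C^2}$. ■

In particular $QW=W\circ\Phi+O(\gamma)$. Since $h\circ\Phi=(\nabla\Phi)h$, we have $|(\nabla W)\circ\Phi|\asymp|\nabla W|$, and so
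$$B^2\le C\,Q(B^2).\tag{19}$$

**Conditioning.** Fix $0<\varepsilon\le\varepsilon_0$ and $n\le n'\le2n$. Put $\gamma=\gamma_n$ and $\beta_k=2/\gamma_k$. Let $\Gamma$ be any event of positive probability on which
$$S_k\in\mathcal O_0\quad(n\le k\le n'),\qquad|\xi_{k+1}|\le\gamma_k^{-\varepsilon}\quad(n\le k<n').\tag{20}$$
Write $\tilde P=P(\cdot|\Gamma)$ and $H=-\log P(\Gamma)$. Let $\kappa_k$ be the relative entropy of the $\tilde P$-law of $\xi_{k+1}$ given $\mathcal F_k$ with respect to its $P$-law given $\mathcal F_k$. By the chain rule, $\sum_k\tilde E\kappa_k\le H$.

Let $\varrho_k$ be $n^{-4}$ plus the density of $\tilde E\,Q^{\gamma_k}(S_k,\cdot)$. Then $|\log\varrho_k|\le C\log n$, and $\varrho_k$ has mass $O(n^{-4})$ outside $\mathcal O_1$. Define
$$a_k^2=\gamma^2\tilde EB^2(S_k)+\gamma^{-2\varepsilon}\tilde E\kappa_k,\qquad[v]=\gamma\|v\|_\infty+\sup_{\gamma'\le\gamma}\gamma'\|\partial_{\gamma'}Q^{\gamma'}v\|_\infty.$$
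By (18), $[v]\le C\gamma^{j/2}\|v\|_{C^j}$ for $j=0,1,2$.

The next lemma, a Lindeberg type comparison, is where (4) is used. In it, $N_q$ refers to $Q^{\gamma_k}$, and $B$ and $N_q$ are evaluated at $S_k$.

**Lemma 5.** *For $n\le k<n'$, $1<q\le2$ and smooth $v$,*
$$\int v(\varrho_{k+1}-\varrho_k)=-\frac{\gamma_k^2}2\int A\nabla v\cdot(\nabla\varrho_k+\beta_k\varrho_k\nabla W)+e_k(v),\tag{21}$$
$$|e_k(v)|\le C_q\gamma^2\tilde E[BN_q(\nabla v)]+C\gamma^{1-\varepsilon}\tilde E[\sqrt{\kappa_k}\,N_2(\nabla v)]+C[v]/n.\tag{22}$$
*In particular $|e_k(v)|\le C\gamma a_k\|\nabla v\|_{L^2(\varrho_k)}+C[v]/n$. Moreover,*
$$\Big|\int v(\varrho_{k+1}-\varrho_k)\Big|\le Ca_k\|v\|_{L^2(\varrho_k)}+C[v]/n.\tag{23}$$
*These statements extend to Lipschitz $v$ with $\|v\|_\infty$ in place of $[v]$.*

**Proof of Lemma 5:** Let $U=Q^{\gamma_k}v$ and $\Delta=U(S_{k+1})-U(S_k)$. By (SA1), the left side of (21) is $\tilde E\Delta+O([v]/n)$.

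Expand $\Delta$ at $S_k$ to a fixed order $J$ such that $\gamma^{J/4}\le\gamma/n$. By (16), the remainder is $O(\gamma^{J/2}|\xi_{k+1}|^J\|v\|_\infty)$. By (4),
$$E[\Delta|\mathcal F_k]=\gamma_k\mathcal G_{\gamma_k}U+O\Big(\gamma^2|\nabla U|+\gamma^2|\nabla W||\nabla^2U|+\sum_{3\le j<J}\gamma^j|\nabla^jU|+[v]/n\Big).$$
By (16), the first three error terms are $O(\gamma^2BN_q(\nabla v))$.

The main term equals $\gamma_kQ^{\gamma_k}\mathcal G_{\gamma_k}v$. After an integration by parts, its $\tilde P$-mean is the main term of (21). The added constant $n^{-4}$ contributes $O([v]/n)$.

It remains to pass from $P$ to $\tilde P$. On $\{|\xi_{k+1}|\le\gamma_k^{-\varepsilon}\}$ the expansion gives $|\Delta|\le C\gamma^{1-\varepsilon}N_2(\nabla v)+C[v]/n$. The complement has conditional probability zero under $\tilde P$ and $O(\gamma/n)$ under $P$. Pinsker's inequality yields the second term of (22).

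The other bound in (16) gives in the same way
$$|\tilde E[\Delta|\mathcal F_k]|\le C(\gamma B+\gamma^{1/2-\varepsilon}\sqrt{\kappa_k})N_2(v)+C[v]/n,$$
and (23) follows. The last assertion is obtained by mollification. ■

**Proof of Proposition 1:** Let $n'-n\le\min(n,\gamma^{-2})$. We argue conditionally on $\mathcal F_n$, so that $S_n$ is deterministic.

**Step 1: dissipation.** Put
$$u_k=\log\varrho_k+\beta_kW,\qquad I_k=\int|\nabla u_k|^2\varrho_k,\qquad\mathcal E_k=\int W\varrho_k+\frac{\gamma_k}2\int\varrho_k\log\varrho_k.$$
Then $[u_k]\le C\log n$ and $\mathcal E_k=\tilde Ew_k+O(\gamma\log n)$. Apply (19), and (11) with $F=e^{u_k/2}$, both with parameter $\gamma_k$. This gives
$$a_k^2\le C\gamma^2+C\gamma^3I_k+\gamma^{-2\varepsilon}\tilde E\kappa_k.\tag{24}$$
Since $\nabla\varrho_k+\beta_k\varrho_k\nabla W=\varrho_k\nabla u_k$, Lemma 5 gives
$$\int u_k(\varrho_{k+1}-\varrho_k)\le-c\gamma^2I_k+Ca_k^2+Cn^{-1}\log n.$$

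Next let $x=\varrho_{k+1}/\varrho_k$ and $v=\max(\log x,-1)$. Then $x\log x-x+1\le v(x-1)$ and $v^2\le2v(x-1)$. The densities have equal masses, so (23) implies
$$\int\varrho_{k+1}\log(\varrho_{k+1}/\varrho_k)\le Ca_k^2+Cn^{-1}\log n.$$

The increment $\mathcal E_{k+1}-\mathcal E_k$ is $\gamma_k/2$ times the sum of the last two integrals, plus $O(\gamma n^{-1}\log n)$. Sum over $k$, and use (24) and $(n'-n)\gamma^2\le1$. For large $n$,
$$c\,\Sigma\le\tilde E(w_n-w_{n'})+C\gamma^{1-2\varepsilon}(1+H),\qquad\text{where }\ \Sigma=\sum_{k=n}^{n'-1}(\gamma^3I_k+\gamma a_k^2).\tag{25}$$

**Step 2: lower bounds on $\Sigma$.** Apply (13) to $\zeta e^{u_k/2}$, with parameter $\gamma_k$. By Jensen's inequality and $QW=W\circ\Phi+O(\gamma)$, we get $\tilde E|w_k|^{2-2\varepsilon}\le C\gamma^2I_k+C\gamma^{2-2\varepsilon}$. Hence
$$\tilde E\sum_{k=n}^{n'-1}\gamma_k|w_k|^{2-2\varepsilon}\le C\Sigma+C\gamma^{1-2\varepsilon}.\tag{26}$$

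Now take a smooth 1-Lipschitz function $v$ within $\sqrt\gamma$ of the distance to $\Phi(S_n)$. By Lemma 5,
$$\Big|\int v(\varrho_{k+1}-\varrho_k)\Big|\le C\big(\gamma^2\sqrt{I_k}+\gamma a_k+\sqrt\gamma/n\big).$$
Since $\Phi$ is bi-Lipschitz, summation and the Cauchy–Schwarz inequality give
$$(\tilde E|S_{n'}-S_n|)^2\le C\gamma+C(t_{n'}-t_n)\Sigma.\tag{27}$$

**Step 3: choice of $\Gamma$.** Consider the event that (20) holds and (5) fails. Split it into $O(\log n)$ events, on each of which $|S_{n'}-S_n|$ is either less than $\sqrt\gamma$ or determined up to a factor 2.

Let $\Gamma$ be one of them, of positive probability. Then $\tilde E|S_{n'}-S_n|^2\le4(\tilde E|S_{n'}-S_n|)^2+\gamma$. If the constant in (5) is small enough, (25)–(27) imply
$$\gamma^{1-3\varepsilon}\le C\gamma^{1-2\varepsilon}(1+H).$$
Thus $P(\Gamma)\le\exp(1-\gamma^{-\varepsilon}/C)$. These bounds are summable over the pieces and over $(n,n')$.

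By the moment condition in (4), (20) holds for all large $n$, w.p. 1 on $\{d(S_k,\mathcal C)\to0\}$. The Borel–Cantelli lemma concludes the proof. ■

**Proof of Theorem 1:** We argue along a trajectory satisfying (5), on which $w_k\to0$. Since $\alpha>1/2$, we have $n\le\gamma_n^{-2}$ for large $n$. Also $t_{2n}-t_n\ge c$.

Add (5) over the intervals $[n,2n]$, $[2n,4n],\dots$ and use the Cauchy–Schwarz inequality. This shows that (5) holds for all $n'\ge n$, with a smaller $c$ and with the error $r_n=C\gamma_n^{1-3\varepsilon}$. Letting $n'\to\infty$ gives $w_n\ge-r_n$.

Define $\delta>0$ by $1+\delta=1/(1-2\varepsilon)$. Because $\alpha>1-\alpha$, we can choose $\varepsilon$ so small that $r_n=O(t_n^{-1-\delta})$. Let $n_i$ be the first index with $t_{n_i}\ge2^i$, and put $M_i=\sup_{k\ge n_i}w_k\geq 0$.

If $M_{i+1}\ge2r_{n_i}$, then $w_k\ge M_{i+1}-r_{n_i}\ge M_{i+1}/2$ for $n_i\le k<n_{i+1}$. Hence
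$$c\,2^iM_{i+1}^{2-2\varepsilon}\le w_{n_i}+r_{n_i}\le2M_i.$$
In all cases, $x_i=2^{i(1+\delta)}M_i$ therefore satisfies $x_{i+1}\le C\max(1,x_i^{1/(2-2\varepsilon)})$, and is bounded. So $|w_n|=O(t_n^{-1-\delta})$.

The first term of (5) now gives
$$\max_{n_i\le k\le n_{i+1}}|S_k-S_{n_i}|=O(2^{-i\delta/2}),$$
which is summable. ■

## Appendix C. Avoidance of degenerate traps

Throughout this appendix $\alpha<1/2$.

**Lemma 6.** *For every $\varepsilon>0$, w.p. 1 on $\{d(S_k,\mathcal C)\to0\}$, we have $|w_k|+|\nabla W(S_k)|^2\le\gamma_k^{1-\varepsilon}$ for all large $k$.*

**Proof of Lemma 6:** It suffices to obtain the bound $O(r_k)$, with $r_k=\gamma_k^{1-3\varepsilon}$, for all small $\varepsilon$.

Let $n$ be large and $n'=n+\lfloor\gamma_n^{-2}\rfloor$. Inequality (5) applies to every subinterval of $[n,n']$, so $w_k$ rises by at most $r_n$ there. If $|w_k|\ge b\ge r_n$ throughout $[n,n']$, it gives
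$$w_n-w_{n'}\ge cb^{2-2\varepsilon}/\gamma_n-r_n\ge2b.$$
Thus $w_n\le-2r_n$ implies $w_{n'}\le2w_n$, which contradicts $w_k\to0$ upon iteration. Likewise $w_{n'}\ge2r_n$ implies $w_n\ge2w_{n'}$. So $w_{n'}\le\max(2r_n,w_n/2)$. Since $r_{n'}/r_n\to1$, we conclude that $|w_k|=O(r_k)$.

By (5), $S_k=S_n+O(\sqrt{r_n})$ for $n\le k\le n+\lceil1/\gamma_n\rceil$. Over this interval, the martingale part of (3) is $O(\sqrt{r_n})$ w.p. 1, by Burkholder's inequality and the Borel–Cantelli lemma. Summing (3) gives $h(S_n)=O(\sqrt{r_n})$. ■

**Proof of Theorem 2:** Suppose that $P(d(S_k,\mathcal C)\to0)>0$, and fix $0<\varepsilon\le\min(\varepsilon_0,\delta/5)$. There is an event $\Gamma$ of positive probability on which (20) and the bound of Lemma 6 hold from a deterministic index onwards. We use Lemma 5 with this event, so that $H$ is a constant.

Take a large $n$ satisfying (7), and put
$$\gamma=\gamma_n,\quad\beta=2/\gamma,\quad n'=n+\lfloor n\gamma^{2\varepsilon}\rfloor,\quad T=\sum_{k=n}^{n'-1}\gamma_k^2,\quad\nu=\gamma^{-2\varepsilon}/T.$$
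Then
$$\nu\ge1/n,\qquad\gamma^\varepsilon\lambda(\gamma)\ge cn^{\delta/2}\nu.\tag{28}$$

Let $\Omega=\{x\in\mathcal O_1:|W|+|\nabla W|^2\le C_1\gamma^{1-\varepsilon}\}$. For $C_1$ large, Lemma 4 shows that on $\Gamma$ the mass of $Q^{\gamma_k}(S_k,\cdot)$ outside $\Omega$ is smaller than any power of $1/n$.

**Step 1: time averages.** Let $\bar W$ be a smooth truncation of $W$, equal to $W$ near $\Omega$, with $|\bar W|\le C\gamma^{1-\varepsilon}$ and bounded gradient. Define
$$\chi_k=e^{(\beta_k-\beta)\bar W}=1+O(\gamma^\varepsilon),\qquad R_i=\frac1T\sum_{k=i}^{n'-1}\gamma_k^2\chi_k\varrho_k,\qquad R=R_n,\qquad u=\log(R/\pi).$$
Write $D=\nabla+\beta\nabla W$, so that $DR=R\nabla u$. On $\Omega$,
$$\nabla\varrho_k+\beta_k\varrho_k\nabla W=\chi_k^{-1}D(\chi_k\varrho_k).$$
Summation by parts therefore gives
$$\frac1T\sum_{k=i}^{n'-1}\gamma_k^2(\nabla\varrho_k+\beta_k\varrho_k\nabla W)=DR_i+\sum_{k\ge i}c_{ik}DR_k+O(\gamma^{-1}R\,\mathbb I_{\Omega^c}),\tag{29}$$
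where $\sum_k\|c_{ik}\|_\infty\le C\gamma^\varepsilon$. Also $\int_{\Omega^c}R=O(n^{-4})$.

**Step 2: an estimate on each level of $u$.** For $a\ge1$ and $j\in\mathbb Z$, let $f_j(r)=\exp(-a\,d(r,[j-1,j+2]))$ and $f=f_j(u)$. Put
$$J_j=\int f^2|\nabla u|^2R,\qquad M_j=\int f^2R,\qquad X=\max_i\int f^2|DR_i|^2/R\ \ge J_j.$$
We claim that there is $C_0$, independent of $a$, such that for $n\ge n(a)$ and all $j$,
$$J_j\le C_0(M_j+\nu).\tag{30}$$

Choose $q'>2$ so close to 2 that $y^{2/q'}\le\gamma^{-1/4}y+n^{-4}$ for all $y\ge0$ and large $n$. Define $q$ by $1/q=1/2+1/q'$.

At the point $S_k$, write $\bar f=Qf$ and $V=Q(f-\bar f)^2$. Since $0\le f\le1$,
$$N_{q'}(f)^2\le2\bar f^2+2V^{2/q'}.$$
Moreover $B^2\le C\gamma^{-\varepsilon}$ at $S_k$ and on $\Omega$. By (19),
$$B^2\bar f^2\le CQ(B^2f^2)+C\gamma^{-\varepsilon}V+Cn^{-4}.$$
Together with (17), these bounds give
$$B^2N_{q'}(f)^2\le CQ(B^2f^2)+C\gamma^{1/2}Q|\nabla f|^2+Cn^{-3}.$$
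Average over $k$, and apply (11) to $fe^{u/2}$. Since $|\nabla f|\le af|\nabla u|$,
$$\frac1T\sum_k\gamma_k^2\,\tilde E[B^2N_{q'}(f)^2]\le C(M_j+a^2\gamma^{1/2}J_j+\nu).\tag{31}$$

Now let $v$ be Lipschitz, with $|v|\le4$ and $|\nabla v|\le fG$. Then $N_q(\nabla v)\le N_{q'}(f)N_2(G)$. Sum (21) from $i$ to $n'-1$ and divide by $T$. Use (22), (29), (31), $\sum\tilde E\kappa_k\le H$ and the Cauchy–Schwarz inequality. For $n\ge n(a)$ we obtain
$$\Big|\int A\nabla v\cdot DR_i\Big|\le C\|G\|_{L^2(R)}\big(\gamma^{2\varepsilon}X+M_j+\nu\big)^{1/2}+C\nu.\tag{32}$$

First take $v=f^2R_i/R$, where $i$ attains the maximum $X$. Since $R_i\le R$,
$$\nabla v=f^2DR_i/R+O(af^2|\nabla u|).$$
So (32) gives $X\le C_a(J_j+M_j+\nu)$ for $n\ge n(a)$.

Then take $i=n$ and $v=\int_{-\infty}^uf_j^2(r)\,dr$, for which $\nabla v=f^2\nabla u$. This gives $J_j\le C(\gamma^{2\varepsilon}X+M_j+\nu)$. The two bounds imply (30).

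**Step 3: few levels carry mass.** Let $m_j=\int_{\{j\le u<j+1\}}R\le2$. Then
$$M_j\le\sum_im_i\,e^{-2a(|i-j|-2)_+}.\tag{33}$$
Call $j$ *regular* if $m_j\ge\nu$ and $m_i\le m_je^{a|i-j|}$ for all $i$. Call it a *peak* if, in addition, $m_i\le m_j$ for $|i-j|\le3$. By (33), $M_j\le C_am_j$ at a regular index, and $M_j\le11m_j$ at a peak.

For regular $j$, the test function $F_j=e^{j/2}\zeta\,(1-d(u,[j,j+1]))_+$ satisfies
$$\int F_j^2d\pi\ge cm_j,\qquad\int|\nabla F_j|^2d\pi\le C(J_j+n^{-4}).$$
Also $F_iF_j=0$ for $|i-j|\ge3$. By (30) and Lemma 3 (ii), there are at most $N_a$ regular indices and at most $N_0$ peaks. Neither bound depends on $n$, and $N_0$ does not depend on $a$.

**Step 4: contradiction.** On $\Omega$ we have $|u|\le C\gamma^{-\varepsilon}$. So for some $j^\star$, the set $\Omega\cap\{j^\star\le u<j^\star+1\}$ has $R$-mass at least $c\gamma^\varepsilon$.

For $j<j^\star$, apply (6) to $\zeta\min(1,(u-j)_+)$. This gives
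$$J_j\ge c\,\lambda(\gamma)\gamma^\varepsilon e^{j-j^\star}-Cn^{-4}.$$
Consider the window $j^\star-\frac\delta4\log n\le j<j^\star$. By (28), $J_j\ge cn^{\delta/4}\nu$ throughout it. By (30) and (33), $\max_im_ie^{-a|i-j|}\ge\nu$ there when $n$ is large.

Starting from any $j$ in the window, move to an index attaining this maximum. It is regular, by the triangle inequality. If it is not a peak, move by at most 3 to an index of strictly larger mass, and repeat.

The regular indices visited are distinct, so the walk reaches a peak within $N_a$ rounds. The first move, of length $r$ say, ends at mass at least $\nu e^{ar}$. Each later maximizing move of length $r$ multiplies the mass by at least $e^{ar}$. The total distance is therefore at most
$$3N_a+a^{-1}\log(2/\nu)\le2a^{-1}\log n.$$

Thus a window of length $\frac\delta4\log n$ is covered by $N_0$ intervals of length $4a^{-1}\log n$. For $a>16N_0/\delta$ and $n$ large, this is impossible. ■
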